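# Learning both layers: the exact limit of noisy gradient flow in a two-layer network with many outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curves of the random feature model can be calculated at all times because its first layer is frozen and its gradient flow is linear. We train both layers. The network has a smooth odd activation, the inputs are Gaussian and the labels are linear with noise. The input dimension, width, number of outputs and sample size grow proportionally, so that both layers move at leading order. For gradient flow with thermal noise of any positive strength, we prove that the training error, the test error and the bulk spectra of the weights have deterministic limits on *every finite time interval*. Without noise we prove the same up to a dimension-independent time, which becomes arbitrarily large with the ratio of samples to dimension. The limits are obtained, as the step size tends to zero, from a closed recursion that couples a scalar process with memory to polynomials in Gaussian matrices. The key step is an identity by which response functions control both the tails of matrix entries and the edges of their spectra.

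## 1 Introduction

The random feature model has become the standard solvable example of an overparameterized network. Its errors at the end of training are known exactly and display double descent [2]. Motivated by descents observed during training [3], Bodin and Macris [1] calculated both errors along the whole gradient flow, under a concentration hypothesis. They replace the activation by a linear map plus independent noise, which is the Gaussian equivalence principle [4, 5], and evaluate the resulting traces with a linear pencil [6, 7]. They close with two problems: to treat multilayer networks whose layers are learned, and to relate their random matrix approach to dynamical mean-field theory (DMFT).

Several parts of this picture have been filled in. With one output and proportional width, the effect of a large gradient step on the first layer is understood [8, 9]. DMFT is rigorous in continuous time when the state consists of a bounded number of vectors [10, 11]. It has also been developed for wide networks whose updates have bounded rank per step [12, 13, 14]. When a matrix changes at extensive rank, solutions are available for linear models with an integrable flow [15, 16], for quadratic activations by methods of statistical physics [17], and under a Gaussian closure approximation [18]. Gaussian equivalence holds for untrained deep networks [19] and for entrywise functions of orthogonally invariant matrices [20]. It is conjectured in [21] for an iteration that alternates entrywise and spectral maps.

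Here we take the network of [1], give it a number of outputs proportional to the dimension, and train both layers in continuous time. The numbers of parameters and of scalar labels are then comparable, and every preactivation moves by an amount of order one.

The main difficulty is continuous time. An analysis of a fixed number of gradient steps gives no control as the step size vanishes, because the Hessian of the loss is not bounded uniformly in the dimension. It contains the individual entries of the backpropagated signal and the operator norm of the features. The usual estimates bound these by the sensitivity of the trajectory, and the sensitivity by an exponential of these, so they close only for short times. Our contributions are as follows.

**a.** At any positive temperature and for all ratios of the dimensions, both errors converge uniformly on every finite time interval (Theorem 3.1). The bulk spectra converge to compactly supported laws.

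**b.** At zero temperature the same holds on an initial time interval, and on any given interval if the sample ratio is large enough. More generally, it holds as long as one explicit quantity of the limiting recursion stays bounded (Theorem 3.2). We do not prove this boundedness for all times at a fixed sample ratio.

**c.** The recursion (Definition 2.1) joins the two approaches compared in [1]. One half is a single-site process as in DMFT. The other half is a Gaussian matrix model, to which linear pencils apply.

Our techniques have several origins. We expand matrices in graph polynomials, as in [22, 23, 24], and use the Fock space model of free probability [7]. Subtracting linear parts at each step is an idea from orthogonal message passing [25]. Noise bounds responses by integration by parts, as in the Bismut–Elworthy–Li formula [26], and our last step is a truncation in the manner of Yudovich [27]. These are linked by Propositions 4.2 and 4.3, which show that averaged responses control tails and spectral edges, while second moments suffice to control the responses.

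Section 4 outlines the argument, and the appendices give complete proofs.

## 2 Two-layer model

### 2.1 Model description

**Data and network.** A matrix is *standard* if its entries are independent $\mathcal N(0,1/d)$. For matrices of a common shape we write
$$f[M_1,\dots,M_p]=d^{-1/2}f(\sqrt d\,M_1,\dots,\sqrt d\,M_p),$$
with $f$ applied entrywise. Let $X\in\mathbb R^{d\times n}$, $\beta\in\mathbb R^{k\times d}$ and $\Xi\in\mathbb R^{k\times n}$ be independent and standard. The columns of $X$ are the inputs, and the labels are $Y=\beta X+s\Xi$. The weights are $W=(\Theta,A)\in\mathbb R^{N\times d}\times\mathbb R^{k\times N}$. The forward and backward passes are
$$H=\Theta X,\quad Z=\sigma[H],\quad E=AZ-Y,\quad B=A^TE,\quad D=\sigma'(\sqrt d\,H)\odot B. \tag{1}$$

**Assumptions 2.1.** The activation $\sigma$ is odd and $C^3$, and $\sigma',\sigma'',\sigma'''$ are bounded. As $d\to\infty$, the ratios $N/d$, $n/d$, $k/d$ tend to $\psi,\phi,\kappa\in(0,\infty)$. The parameters $r,s,\lambda,\gamma\ge0$ are fixed.

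**Training and test errors.** With fresh independent standard columns $x$ and $\epsilon$, the errors per output are
$$\mathcal H^{\rm train}=\frac d{kn}\|E\|_F^2,\qquad \mathcal H^{\rm test}=\frac dk\,\mathbb E_{x,\epsilon}\|A\sigma[\Theta x]-\beta x-s\epsilon\|^2 .$$

**Gradient flow.** The loss and its gradient are
$$\mathcal L(W)=\frac1{2\phi}\|E\|_F^2+\frac\lambda2\|W\|_F^2,\qquad \nabla\mathcal L=\frac1\phi(DX^T,\,EZ^T)+\lambda W .$$
Initially $\Theta$ is standard and $A$ is $r$ times a standard matrix, independently of each other and of the data. The flow at temperature $\gamma$ is
$$dW(t)=-\nabla\mathcal L(W(t))\,dt+\sqrt{2\gamma}\,d\Upsilon(t), \tag{2}$$
where the entries of $\Upsilon$ are independent Brownian motions of variance $t/d$.

### 2.2 Time discretization

For a step size $\eta>0$, let $W_0=W(0)$ and
$$W_{m+1}=W_m-\eta\nabla\mathcal L(W_m)+\sqrt{2\gamma\eta}\,\xi_m,\qquad \xi_m=\frac{\Upsilon((m+1)\eta)-\Upsilon(m\eta)}{\sqrt\eta}. \tag{3}$$
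Let $G$ be the list of all standard matrices involved. Number the $N\times n$ matrices of (1) as
$$(U_{2m+1},F_{2m+1})=(H_m,Z_m),\qquad (U_{2m+2},F_{2m+2})=(B_m,D_m).$$
Eliminating the weights gives
$$U_j=P_j(G,F_1,\dots,F_{j-1}),\qquad F_j=f_j[U_1,\dots,U_j]. \tag{4}$$
Here $f_{2m+1}(u)=\sigma(u_{2m+1})$ and $f_{2m+2}(u)=\sigma'(u_{2m+1})u_{2m+2}$, and $P_j$ is a noncommutative polynomial. Polynomials may always contain transposes.

### 2.3 High-dimensional framework

Write $\operatorname{tr}Q$ for the limit of the expected normalized trace of a square matrix $Q$. Write $\langle Q,Q'\rangle$ for the limit of the expected average of $d\,Q_{ij}Q'_{ij}$ over entries. For polynomials in Gaussian matrices these limits are finite sums over non-crossing pairings, so the following recursion does not involve $d$.

**Definition 2.1 (Limiting recursion).** For $j=1,2,\dots$ perform three steps.

1. *Matrix step.* Expand $\hat U_j=P_j(G,\hat F_1,\dots,\hat F_{j-1})$ as a polynomial in $G,\Omega_1,\dots,\Omega_{j-1}$. Let $K_{ji}$ be the sum of $\operatorname{tr}Q\operatorname{tr}Q'$ over all ways of writing one of its terms as $Q\,\Omega_i\,Q'$. Set
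$$\Gamma_j=\hat U_j-\sum_{i<j}K_{ji}\Omega_i .$$
2. *Scalar step.* Let $(g_1,\dots,g_j)$ be centered Gaussian with covariances $\langle\Gamma_i,\Gamma_{i'}\rangle$. Define functions of these variables by
$$u_j=g_j+\sum_{i<j}K_{ji}\omega_i,\qquad z_j=f_j(u_1,\dots,u_j),\qquad \omega_j=z_j-\sum_{i\le j}R_{ji}g_i,$$
where $R_{ji}=\mathbb E\,\partial z_j/\partial g_i$.
3. *Replacement step.* Let $\Omega_1,\dots,\Omega_j$ be centered jointly Gaussian $N\times n$ matrices, independent of $G$. They are independent across positions, and have covariances $\mathbb E[\omega_i\omega_{i'}]/d$ at each position. Set
$$\hat F_j=\Omega_j+\sum_{i\le j}R_{ji}\Gamma_i .$$

Substituting $\hat F$ for $F$ gives polynomials $\hat\Theta_m,\hat A_m,\hat Z_m,\hat E_m$ in Gaussian matrices. We record five numbers:
$$\bar{\mathcal H}^{\rm train}_m=\langle\hat E_m,\hat E_m\rangle,\qquad q_m=\langle\hat\Theta_m,\hat\Theta_m\rangle,\qquad \bar g_m=\langle\beta,\hat A_m\hat\Theta_m\rangle,$$
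$$\bar h_m=\langle\hat A_m\hat\Theta_m,\hat A_m\hat\Theta_m\rangle,\qquad \bar l_m=\psi\langle\hat A_m,\hat A_m\rangle. \tag{5}$$

## 3 Results and insights

### 3.1 Main results

For $x\sim\mathcal N(0,q)$, put $\mu(q)=\mathbb E\sigma'(x)$ and $\nu(q)^2=\mathbb E\sigma(x)^2-q\mu(q)^2$.

**Theorem 3.1.** *Under Assumptions 2.1, let $T<\infty$ and suppose that one of the following holds:*

- *(a) $\gamma>0$;*
- *(b) $\gamma=0$ and $T\le T_0$, where $T_0>0$ depends only on $\sigma,\psi,\phi,\kappa,r,s,\lambda$;*
- *(c) $\gamma=0$ and $\phi\ge\phi_0$, where $\phi_0$ depends only on $T,\sigma,\psi,\kappa,r,s,\lambda$.*

*Then:*

*(i) As $\eta\to0$, the numbers (5) at $m=\lfloor t/\eta\rfloor$ converge to functions $\bar{\mathcal H}^{\rm train}(t),q(t),\bar g(t),\bar h(t),\bar l(t)$. The error is $O(\eta^{1/5})$, uniformly on $[0,T]$.*

*(ii) As $d\to\infty$, the errors along the flow (2) satisfy, in probability and uniformly on $[0,T]$,*
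$$\mathcal H^{\rm train}(t)\to\bar{\mathcal H}^{\rm train}(t),$$
$$\mathcal H^{\rm test}(t)\to1+s^2-2\mu(q(t))\,\bar g(t)+\mu(q(t))^2\,\bar h(t)+\nu(q(t))^2\,\bar l(t). \tag{6}$$

*(iii) For $t\le T$, the empirical singular value distributions of $\Theta(t),A(t),Z(t)$ converge weakly in probability. Their limits are the $\eta\to0$ limits of the limiting distributions for $\hat\Theta_m,\hat A_m,\hat Z_m$, and are supported in a bounded interval independent of $t\le T$. Likewise, the empirical law of the entries of $\sqrt d\,H(t)$ converges to the $\eta\to0$ limit of the law of $u_{2m+1}$, which is sub-Gaussian.*

All three cases come from one criterion. The linear map $(x,y)\mapsto(x-Ky,\;y-Rx)$ has a coordinate $x_j$ for each $U_j$ and a coordinate $y_j$ for each $F_j$. It is unit lower triangular in the order $H_0,Z_0,B_0,D_0,H_1,\dots$. Let $\chi$ be its inverse, with entries $\chi(O,O')$ indexed by these matrices. The *memory* up to step $m$ is
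$$\mathfrak m_m=\max_{O\text{ at a step}\,\le m}\Big(\frac1\eta\sum_{O'\text{ at an earlier step than }O}\chi(O,O')^2\Big)^{1/2}. \tag{7}$$

**Theorem 3.2.** *Under Assumptions 2.1, conclusions (i)–(iii) hold for every $T$ such that $\limsup_{\eta\to0}\mathfrak m_{\lfloor T/\eta\rfloor}<\infty$. This condition is satisfied in cases (a), (b) and (c).*

### 3.2 Insights

*The test error keeps its form.* Formula (6) is the decomposition used in [1], except that $\mu$ and $\nu$ now move with the norm of the first layer. On fresh inputs the trained network still has the error of a noisy linear map.

*On the training set, Gaussian equivalence acquires memory.* The first round of the recursion gives $\hat Z_0=\mu(1)\Theta_0X+\Omega_1$, which is the usual principle. The next two give
$$u_2=g_2+r^2\kappa\,\omega_1,\qquad u_3=g_3-(\eta/\phi)\,\omega_2 .$$
After one step, each preactivation therefore contains the nonlinear part of its own backpropagated signal.

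*DMFT and linear pencils are complementary.* The scalar step supplies the coefficients and noise covariances of the matrix model. The matrix step supplies the kernel $K$ and the Gaussian field of the scalar process. If $\Theta$ is frozen, the errors involve only $\hat Z_0$, and one is left with a pure matrix calculation as in [1].

*Bulk spectra stay bounded.* At positive temperature, no finite training time produces a heavy-tailed bulk spectrum. The theorem makes no claim about a vanishing fraction of outliers.

## 4 Sketch of proofs

We use the norms
$$\|M\|_p=\big(d^{-1}\mathbb E\operatorname{Tr}(M^TM)^{p/2}\big)^{1/p},\qquad \|M\|_\infty=\limsup_{p\to\infty}\limsup_{d\to\infty}\|M\|_p .$$
The second measures the edge of the bulk spectrum. It is subadditive and submultiplicative.

Let $\mathsf T_\Lambda$ clip singular values at $\Lambda$. This is the Euclidean projection onto an operator norm ball, so it is 1-Lipschitz in Frobenius norm. Since $\|M-\mathsf T_\Lambda M\|_p^p\le\Lambda^{p-p'}\|M\|_{p'}^{p'}$ for $p'>p$,
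$$\|M\|_\infty<\Lambda\quad\Longrightarrow\quad\|M-\mathsf T_\Lambda M\|_p\to0\ \text{ for every }p. \tag{8}$$

### 4.1 A fixed number of steps

Using the kernels of Definition 2.1, define matrices from the actual scheme by
$$\tilde\Gamma_j=U_j-\sum_{i<j}K_{ji}\tilde\Omega_i,\qquad \tilde\Omega_j=F_j-\sum_{i\le j}R_{ji}\tilde\Gamma_i. \tag{9}$$
Then $U_j,\tilde\Gamma_j,F_j$ are exactly the polynomials $\hat U_j,\Gamma_j,\hat F_j$ evaluated at $(G,\tilde\Omega)$.

**Proposition 4.1.** *Fix $\eta$ and the number of steps, and let $d\to\infty$.*

1. *The normalized trace of each square polynomial in $(G,\tilde\Omega)$ converges in $L^2$ to its limit for $(G,\Omega)$.*
2. *The average over entries of a continuous function of $\sqrt d\,(U_j,F_j)_j$ with polynomial growth converges in $L^2$ to its expectation at $(u_j,z_j)_j$.*
3. *We have $\mathbb Eg_j^2\le\mathbb Eu_j^2$ and $\|\tilde\Omega_j\|_\infty\le(\sqrt\psi+\sqrt\phi)(\mathbb Ez_j^2)^{1/2}$.*
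4. *The test error of $W_m$ converges in $L^2$ to (6), evaluated at the numbers (5).*

### 4.2 Responses

By (9) and the definition of $\chi$,
$$(-\tilde\Gamma,\tilde\Omega)=\chi\,(-U,F),\qquad (-g,\omega)=\chi\,(-u,z). \tag{10}$$
Each $u_j$ is thus a Gaussian variable plus a combination of earlier variables. Each $F_j$ is a matrix with bounded bulk spectrum plus a combination of earlier matrices. The coefficients are the same in both statements, and they have a meaning at finite $d$.

Let $\partial O/\partial O'$ be the Jacobian of $O$ with respect to a matrix that is added to $O'$ at the moment when $O'$ is computed in (4).

**Proposition 4.2.** $\displaystyle\chi(O,O')=\lim_{d\to\infty}\frac1{Nn}\,\mathbb E\operatorname{Tr}\frac{\partial O}{\partial O'}$.

### 4.3 Bounds uniform in the step size

A perturbation reaches later steps only through the weights, which is also where the noise enters. Integration by parts against the noise therefore bounds the memory by second moments. Equations (10) then become *linear* Volterra inequalities, which cannot blow up.

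**Proposition 4.3.** *In cases (a), (b) and (c), the memory condition of Theorem 3.2 holds. Whenever it holds, there is $M<\infty$ with the following property. For all small $\eta$ and all $m\le T/\eta$, the matrices $\Theta_m,A_m,Z_m,E_m,D_m$ have $\|\cdot\|_\infty\le M$, and $u_{2m+1},u_{2m+2}$ have sub-Gaussian norm at most $M$.*

Finally we compare the flow with the scheme. The comparison needs these bounds only for the scheme. For the flow, an energy estimate and an operator norm bound on $A(t)$ suffice.

## 5 Conclusion

For a two-layer network with proportionally many outputs, learning the first layer leaves the time evolution solvable, by a combination of DMFT and Gaussian matrix calculus.

The main question left open is whether the memory (7) can diverge in finite time at zero temperature. The limit $t\to\infty$, where an interpolation peak would form, is also outside our estimates. Deeper networks would need a replacement for the a priori bound on the last layer. Activations that are not odd would need a treatment of the large rank-one components that their means create.

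## Appendix A. Products and entrywise maps

Each index set (inputs, neurons, outputs, samples, test samples) is a *type* $a$, of size $n_a$ with $n_a/d\to\rho_a$. A matrix has type $(a,b)$ according to its rows and columns. It is *mixed* if $a\ne b$, and square if $a=b$. All our standard matrices are mixed.

A matrix is *tame* if every norm $\|M\|_p$ with $p<\infty$ is bounded in $d$ and, when it is mixed, a uniformly chosen entry of $\sqrt d\,M$ has bounded moments of all orders.

### A.1 Moment bounds

**Lemma A.1.** *Consider a matrix built from standard matrices by finitely many linear combinations, transposes, products and maps $f[\cdot]$. Suppose that each $f$ is odd and $C^1$, has a gradient of polynomial growth, and is applied to mixed matrices. Then the matrix is tame.*

*Proof.* For $\Lambda=1,2,4,\dots$, modify the construction by applying $\mathsf T_\Lambda$ to both factors of each product, and by clipping the arguments of each $f$ to $[-\Lambda,\Lambda]$. The resulting matrix $M^\Lambda$ is a Lipschitz function of $G$ in Frobenius norm, with constant $C\Lambda^c$.

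Changing the sign of every standard matrix that has $a$ as one of its types changes the sign of every $M^\Lambda$ of type $(a,b)$ with $b\ne a$. Mixed matrices therefore have mean zero. By Gaussian concentration, $\sqrt d\,v^TM^\Lambda w$ is then sub-Gaussian with constant $C\Lambda^c$ for all unit vectors $v,w$. With a net argument, this bounds the $L^p$ norms of the rescaled entries and of the operator norm by $C_p\Lambda^c$, where $c$ does not depend on $p$. Square matrices are combinations of clipped products, so their operator norm is $O(\Lambda^2)$.

We claim that, uniformly in $d$,
$$\|M^{2\Lambda}-M^\Lambda\|_2=O(\Lambda^{-\ell})\quad\text{for every }\ell. \tag{11}$$
Suppose that (11) holds for $M$. Interpolating with the preceding bounds gives the same decay in every $\|\cdot\|_p$, and in every entrywise $L^p$ norm if $M$ is mixed. Summing over $\Lambda$ bounds these norms of $M^\Lambda$ uniformly in $\Lambda$ and $d$. Hence clipping $M^\Lambda$ at level $\Lambda$, in either sense, changes it by $O(\Lambda^{-\ell})$ in $\|\cdot\|_2$, for every $\ell$.

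On clipped arguments, each operation has a Lipschitz constant polynomial in $\Lambda$. So (11) passes from the inputs of an operation to its output, and the claim follows by induction. Finally $M^\Lambda\to M$ pointwise, and Fatou's lemma concludes. ∎

### A.2 Diagrams

A *diagram* $\alpha$ is a finite multigraph with typed vertices and with a left and a right terminal, which may coincide. Each edge is labelled by a standard matrix and joins vertices of the two types of that matrix. Non-terminal vertices are called *inner*, and none is isolated. Diagrams are taken up to isomorphism, and $\alpha^T$ exchanges the terminals.

Let $\pi$ be an injective assignment of indices to the vertex set $V_\alpha$ that respects types. Let $h_\alpha(\pi)$ be the product, over distinct labelled edges $e$, of the Hermite polynomial $\mathrm{He}_{m_e}$ evaluated at the corresponding entry of $\sqrt d\,G$. Here $m_e$ is the multiplicity of $e$. Define
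$$\mathsf M_\alpha[i,j]=d^{-(|V_\alpha|-1)/2}\sum_{\pi:\ \text{terminals}\,\mapsto\,(i,j)}h_\alpha(\pi),$$
and extend linearly in $\alpha$. Orthogonality of Hermite polynomials gives
$$(\alpha,\alpha'):=\lim_d\frac1d\,\mathbb E\operatorname{Tr}\mathsf M_\alpha^T\mathsf M_{\alpha'}=\mathbf 1_{\alpha=\alpha'}\,|\mathrm{Aut}\,\alpha|\prod_em_e!\prod_{v\in V_\alpha}\rho_v. \tag{12}$$

A *channel* is a diagram in which every vertex lies on a simple path between the terminals. The only channels with coinciding terminals are the single vertices $1_a$, whose matrices are identities. Let $\mathcal V=\bigoplus_{a,b}\mathcal V_{ab}$ be the Hilbert space spanned by the channels under (12). For $a\neq b$ we also use $\langle\cdot,\cdot\rangle=(\cdot,\cdot)/(\rho_a\rho_b)$ on $\mathcal V_{ab}$, in agreement with Section 2.3.

A channel with distinct terminals has two decompositions.

- It is uniquely a series composition of *blocks*. A block is a channel with distinct terminals that no inner vertex separates.
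- It is uniquely a parallel composition of *strands*. A strand is either a single edge, or a channel with no edge between its terminals whose inner vertices form a nonempty connected graph.

Let $\mathcal B$ and $\mathcal G$ be the closed spans of the blocks and of the strands. A parallel composition of two or more strands is a block. Therefore, inside $\mathcal V_{ab}$ with $a\ne b$,
$$\mathcal G^\perp\subset\mathcal B,\qquad \mathcal B^\perp\subset\mathcal G. \tag{13}$$

**Lemma A.2 (Entries).** *Fix $a\neq b$. To the strands of type $(a,b)$ attach independent centered Gaussian variables of variance $\langle\alpha,\alpha\rangle$. To each channel attach the Wick product of the variables of its strands. For fixed $i,j$, the entries $\sqrt d\,\mathsf M_\alpha[i,j]$ converge to these variables, jointly in law and in moments.*

*Proof.* Expand the expectation of a product of such entries, with $V$ inner vertices in total. The prefactor is $d^{-V/2}$. A term vanishes if some inner index is used only once. Up to $O(d^{-1/2})$, we may therefore keep only the terms in which each inner index is used exactly twice.

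In a nonzero term of this kind, two vertices that share an index have identical incident edges, with identical multiplicities. By connectedness, their strands are matched by an isomorphism. Edges between the terminals are independent of all others, and already form Wick products.

The limit is thus the sum, over pairings of strands from different factors, of the products of their inner products. This is the moment formula for Wick products. The strand entries consequently converge in law. By convergence of moments, every other entry differs by $o(1)$ in $L^2$ from the Wick polynomial of its strand entries. ∎

Wick polynomials are dense, so $\mathcal V_{ab}$ is identified with the centered square-integrable functions of a Gaussian family. Its subspace $\mathcal G$ is the first Wiener chaos.

For a block $c$ of type $(a,b)$, let $\ell_c$ map a channel $\alpha$ to the series composition $c\alpha$, or to zero if the types do not match. By (12) and uniqueness of the decomposition into blocks,
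$$(c\alpha,c'\alpha')=(c,c')(\alpha,\alpha')/\rho_b .$$
Hence $L_c=\ell_c+\ell_{c^T}^*$ extends linearly to all $c\in\mathcal B$ of a mixed type $(a,b)$, with
$$\|L_c\|\le(\sqrt{\rho_a}+\sqrt{\rho_b})\,\langle c,c\rangle^{1/2}. \tag{14}$$

**Lemma A.3 (Products).** *Channel matrices are tame. For a block $c$ and a channel $\alpha$ of matching type, $\|\mathsf M_c\mathsf M_\alpha-\mathsf M_{L_c\alpha}\|_p\to0$ for every $p$.*

*Proof.* First take arbitrary diagrams $\alpha',\alpha$. Expand $\mathsf M_{\alpha'}\mathsf M_\alpha$ according to which of their vertices receive the same index. Let $I$ be the set of glued vertices. It contains the middle vertex $o$, where the right terminal of $\alpha'$ meets the left terminal of $\alpha$. On shared edges, expand products of Hermite polynomials in Hermite polynomials.

Let $J\subset I$ be the set of non-terminal vertices that become isolated. Summing over their indices gives a factor $d^{|J|}(\prod_{v\in J}\rho_v+o(1))$, and leaves a diagram with $|V_{\alpha'}|+|V_\alpha|-|I|-|J|$ vertices. Its coefficient is therefore of order
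$$d^{(1-|I\setminus J|)/2}. \tag{15}$$

An edge with an endpoint outside $I$ survives. This has the following consequence.

(∗) On a path in $\alpha'$ from its left terminal to $o$, the first vertex in $I$ is not in $J$. The same holds in $\alpha$, starting from its right terminal.

So (15) is $O(1)$ if either diagram has connected terminals, and it is $O(d^{1/2})$ in any case. If both have connected terminals and $|I\setminus J|=1$, then by (∗) so does the resulting diagram. Consider finite sums of diagram matrices whose coefficients are $O(1)$ when the terminals are connected, and $O(d^{-1/2})$ otherwise. We have shown that these sums form an algebra, closed under transposition. Since $\mathbb E\operatorname{Tr}\mathsf M_\alpha=0$ unless $\alpha$ is a single vertex, its elements have bounded norms $\|\cdot\|_p$. With Lemma A.2, channel matrices are tame.

Now let $\alpha'=c$ be a block and let $\alpha$ be a channel with distinct terminals, the other case being trivial. By (12) and (15), only the terms with $I\setminus J=\{w\}$ a single vertex matter in $\|\cdot\|_2$.

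If $w=o$, then $J$ is empty. Indeed, a simple path across $c$ through a vertex of $J$ would contradict (∗). This term is $\mathsf M_{c\alpha}$.

If $w\ne o$, then by (∗) every path across $c$ or $\alpha$ passes through $w$. Since $c$ is a block, $w$ is its left terminal. In either diagram all neighbors of $J$ lie in $I$, so a simple path starting at $o\in J$ stays in $J$ until it reaches $w$. By (∗), a simple path across $\alpha$ does not return to $I$ after $w$. Thus $I$ consists of all of $c$, glued to the segment of $\alpha$ between $o$ and $w$.

Every edge of these two pieces touches $J$, and so must cancel. The gluing is therefore an isomorphism from $c^T$ to the first block $c_1$ of $\alpha=c_1\alpha''$. Summing over isomorphisms gives $(\rho_a^{-1}(c^T,c_1)+o(1))\,\mathsf M_{\alpha''}$, which corresponds to $\ell_{c^T}^*\alpha$.

This proves convergence for $p=2$. Interpolation gives it for every $p$. ∎

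### A.3 Symbols

A matrix $M$ *has symbol* $v\in\mathcal V_{ab}$ if $\|M-\mathsf M_{v'}\|_2^2\to(v-v',v-v')$ for every finite sum of channels $v'$. By (12), it is equivalent that $\limsup_d\|M-\mathsf M_{v'}\|_2\to0$ as $v'\to v$. Symbols respect sums, transposes and inner products. A standard matrix has a single edge as its symbol, and edges lie in $\mathcal B\cap\mathcal G$.

**Lemma A.4.** *(i) Let $M=(M_1,\dots,M_p)$ be tame matrices of one mixed type, with symbols $v=(v_1,\dots,v_p)$. Let $f$ be continuous with polynomial growth. The average of $f(\sqrt d\,M)$ over entries tends to $\mathbb Ef(v)$ in $L^2$. If $\mathbb Ef(v)=0$, then $f[M]$ has symbol $f(v)$.*

*(ii) Let $M_i$ be tame mixed matrices with symbols $c_i\in\mathcal B$. Then $\|M_i\|_\infty\le\|L_{c_i}\|$, and a polynomial $Q(M)$ of type $(a,b)$ has symbol $Q(L_c)1_b$. If $a=b$, its normalized trace converges in $L^2$ to a limit that depends only on the $\rho$'s and on the inner products of the $c_i$ and their transposes. The component in $\mathcal B$ of the symbol of $M_1\cdots M_p$ is*
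$$\sum_i\operatorname{tr}(M_1\cdots M_{i-1})\,\operatorname{tr}(M_{i+1}\cdots M_p)\;c_i, \tag{16}$$
*where the trace of a mixed matrix is read as zero.*

*Proof.* (i) By Lemma A.2 and approximation, the rescaled entries of $(M,\mathsf M_{v'})$ at a uniform position converge in law to $(v,v')$. Tameness gives uniform integrability. So, with $f_0=f-\mathbb Ef(v)$, the mean square of $f_0(\sqrt d\,M)-\sqrt d\,\mathsf M_{v'}$ tends to $\mathbb E(f_0(v)-v')^2$. Thus $f_0[M]$ has symbol $f_0(v)$.

It remains to see that the average rescaled entry of a matrix with a symbol tends to zero. That average is at most $Cd^{-1/2}$ times the operator norm. In $L^2$ it is therefore at most $Cd^{-1/4}\|\mathsf M_{v'}\|_4$ for an approximant $\mathsf M_{v'}$, and at most $C\|\cdot\|_2$ for the remainder.

(ii) Channel matrices with distinct terminals have zero diagonal. So the normalized trace of a square matrix with a symbol converges in $L^2$ to the coefficient of $1_a$ in that symbol.

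For finite sums of blocks $c'_i$, Lemma A.3 shows that $Q(\mathsf M_{c'})$ has symbol $Q(L_{c'})1_b$. In particular, $\limsup_d\|\mathsf M_{c_i'}\|_p\le\rho_b^{1/p}\|L_{c_i'}\|$ for even $p$. These bounds are uniform as $c'_i\to c_i$. By interpolation, $\mathsf M_{c_i'}$ approximates $M_i$ in every $\|\cdot\|_p$. Hölder's inequality and (14) give the assertions on norms and symbols.

Finally, expand each $L_{c_i}$ into its two parts, one of which prepends a block while the other removes one. The coefficient of $1_a$ involves only inner products. A term of length one consists of some $c_i$ that is prepended to the empty word and never removed. The factors to its right return the empty word, and those to its left act above it as they would on the empty word. This gives (16). ∎

## Appendix B. High-dimensional limit of the scheme

### B.1 Proof of Proposition 4.1

All matrices below are tame by Lemma A.1. We show by induction that $\tilde\Gamma_j$ has a symbol $g_j\in\mathcal G$, that $\tilde\Omega_j$ has a symbol $\omega_j\in\mathcal G^\perp$, and that these variables satisfy Definition 2.1.

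Assume this for indices below $j$. By (13), the symbols of $G,\tilde\Omega_1,\dots,\tilde\Omega_{j-1}$ lie in $\mathcal B$, and the $\omega_i$ are orthogonal to all edges. The Gaussian matrices $(G,\Omega)$ are linear combinations of standard matrices and have the same inner products. By Lemma A.4(ii), the two families have the same limiting traces.

By (16), the symbol $u_j$ of $U_j$ has component $\sum_{i<j}K_{ji}\omega_i$ in $\mathcal B$. The symbol $g_j$ of $\tilde\Gamma_j$ therefore lies in $\mathcal B^\perp\subset\mathcal G$. Hence $(g_1,\dots,g_j)$ is Gaussian, with covariances $\langle\Gamma_i,\Gamma_{i'}\rangle$.

The variable $z_j=f_j(u)$ is an odd function of $g$, so it is centered. By Lemma A.4(i) it is the symbol of $F_j$. Gaussian integration by parts shows that its projection on $\mathcal G$ is $\sum_iR_{ji}g_i$. Thus $\omega_j\in\mathcal G^\perp$, which completes the induction.

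Items 1 and 2 now follow from Lemma A.4. Item 3 follows from (14), because $g_j$ and $\omega_j$ are orthogonal projections of $u_j$ and $z_j$.

For item 4, take $d$ fresh samples $X_*$ with label noise $\Xi_*$, indexed by a new type. The same argument shows that $\Theta_mX_*$ has a Gaussian symbol of variance $q_m$, and that
$$\sigma[\Theta_mX_*]=\mu(q_m)\,\Theta_mX_*+\tilde\Omega_*. \tag{17}$$
Here $\tilde\Omega_*$ has a symbol in $\mathcal G^\perp$ of variance $\nu(q_m)^2$. In traces it may therefore be replaced by an independent Gaussian matrix. The residual on the fresh samples is
$$(\mu(q_m) A_m\Theta_m-\beta)X_*+A_m\tilde\Omega_*-s\Xi_*,$$
so the empirical test error converges in $L^2$ to (6). So does its conditional expectation, which is $\mathcal H^{\rm test}$. ∎

### B.2 Proof of Proposition 4.2

Let $\zeta$ be a new standard $N\times n$ matrix. In (4), add $\varepsilon s^U_j\zeta$ to $U_j$ and $\varepsilon s_j^F\zeta$ to $F_j$, for given numbers $s^U_j,s^F_j$. The derivatives at $\varepsilon=0$ satisfy
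$$\dot U_j=\partial P_j[\dot F]+s^U_j\zeta,\qquad \dot F_j=\sum_i\partial_if_j(\sqrt d\,U)\odot\dot U_i+s^F_j\zeta,$$
where $\partial P_j[\dot F]$ is a directional derivative. These matrices are tame by Lemma A.1. They are linear in $\zeta$, and hence orthogonal to all matrices that do not depend on $\zeta$.

Let $(x,y)=\chi(s^U,s^F)$, so that $x=s^U+Ky$ and $y=s^F+Rx$. Averaging over $\zeta$ shows that it suffices to prove
$$\langle\dot U_j,\zeta\rangle=x_j,\qquad\langle\dot F_j,\zeta\rangle=y_j. \tag{18}$$

Define recursively $\dot\Gamma=\dot U-K\dot\Omega$ and $\dot\Omega=\dot F-s^F\zeta-R\dot\Gamma$. Put $\Omega^\circ=\dot\Omega+y\zeta$ and $\Gamma^\circ=\dot\Gamma-x\zeta$. The equations for $x$ and $y$ give
$$\dot F=\Omega^\circ+R\,\Gamma^\circ,\qquad\Gamma^\circ=\partial P[\dot F]-K\,\Omega^\circ .$$
These are the derivatives of the relations that define the polynomials $\hat F$ and $\Gamma$. Therefore $\Gamma_j^\circ$ is the derivative of the polynomial $\Gamma_j$ at $(G,\tilde\Omega)$ in the direction $\Omega^\circ$.

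We prove two claims by induction on $j$:

- $\dot\Gamma_j$ has a symbol $\dot g_j\in\mathcal G$ with $\langle\dot g_j,\zeta\rangle=x_j$;
- $\dot\Omega_j$ has the symbol $\dot\omega_j=\sum_i(\partial\omega_j/\partial g_i)\,\dot g_i$, which lies in $\mathcal G^\perp$.

By the induction hypothesis, the matrices $\Omega_i^\circ$ with $i<j$ have symbols in $\mathcal B$. Apply (16) to $\Gamma_j^\circ$. Terms with $\Omega^\circ$ inside a trace vanish, since they are odd in $\zeta$. In the other terms, the coefficient of $\Omega_i^\circ$ is $K_{ji}-K_{ji}=0$. So the symbol of $\Gamma^\circ_j$ lies in $\mathcal B^\perp\subset\mathcal G$ and is orthogonal to the edge $\zeta$. This proves the first claim.

The families $g$ and $\dot g$ are jointly Gaussian and orthogonal, hence independent. Lemma A.4(i) and the chain rule give the formula for $\dot\omega_j$. Its coefficients $\partial\omega_j/\partial g_i$ are functions of $g$, and they have mean zero by the definition of $R$. The product of such a function with $\dot g_i$ has no component in the first chaos. This proves the second claim.

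Since $\zeta\in\mathcal G$, we obtain $\langle\dot U_j,\zeta\rangle=x_j$ and $\langle\dot F_j,\zeta\rangle=s_j^F+(Rx)_j=y_j$, which is (18). ∎

## Appendix C. Proof of Proposition 4.3

Throughout, $d\to\infty$ is taken first, $\eta\lambda\le1$, and all steps are at most $T/\eta$. Constants do not depend on $\eta$. They depend on $\phi$ only through a positive lower bound for it, and constants for a horizon $T$ serve for all shorter horizons. Note that $\|X\|_\infty+\|Y\|_\infty\le C\sqrt\phi$.

Unrolling (3) gives
$$\Theta_m=G_m-\frac\eta\phi\sum_{l<m}(1-\eta\lambda)^{m-1-l}D_lX^T, \tag{19}$$
where $G_m$ is a bounded multiple of a standard matrix. In Steps 1–4 we assume, with $C_0$ to be chosen in Step 5, that
$$\|A_l\|_\infty\le C_0\quad\text{for all }l\le m. \tag{20}$$

**Step 1: second moments.** By (1), (8) and (20), in the limit the matrices $H_l,Z_l,E_l,B_l,D_l$ have $\|\cdot\|_2\le C\sqrt\phi\,(1+\|\Theta_l\|_2)$. Gronwall's inequality in (19) then bounds $\|\Theta_l\|_2$. So $\langle O,O\rangle\le C$ for these five matrices at all steps $l\le m$.

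Let $\mathsf J^O$ be the derivative of $O$ with respect to the weights of the same step. It is given by
$$\mathsf J^H=\delta\Theta\,X,\qquad\mathsf J^Z=\sigma'\odot\mathsf J^H,\qquad \mathsf J^B=\delta A^TE+A^T\delta A\,Z+A^TA\,\mathsf J^Z,$$
$$\mathsf J^D=\sigma'\odot\mathsf J^B+\sigma''\odot\sqrt d\,B\odot\mathsf J^H, \tag{21}$$
with $\sigma',\sigma''$ evaluated at $\sqrt d\,H$. In each of the four cases, the gradient of the entry $(i,j)$ has norm at most
$$C\Big(\|Ee_j\|+\|Ae_i\|\,\|Ze_j\|+\big(1+\|A^TAe_i\|+\sqrt d\,|B_{ij}|\big)\|Xe_j\|\Big).$$
Square this and average over $(i,j)$. Since $\max_j\|Xe_j\|\to1$ in every $L^p$, Proposition 4.1 gives
$$\limsup_d\frac1{Nn}\,\mathbb E\|\mathsf J^O_l\|_{\rm HS}^2\le C\qquad(l\le m). \tag{22}$$

Within one step, each diagonal entry of $\partial O/\partial O'$ is bounded by $C(1+(A^TA)_{ii}+\sqrt d\,|B_{ij}|)$. By Proposition 4.2, the entries of $\chi$ within one step are thus bounded by $C$.

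Finally, let $O^\dagger$ denote $D,B,Z,H$ when $O$ is $H,Z,B,D$ respectively. Adding $V$ to $O_l$ changes $W_{l+1}$, to first order, by
$$-\frac\eta\phi\,\big(\mathsf J_l^{O^\dagger}\big)^*V. \tag{23}$$
This is read off from (1) and (21). For example, adding $V$ to $Z$ changes $\phi\nabla\mathcal L$ by
$$\big((\sigma'\odot A^TAV)X^T,\ AVZ^T+EV^T\big)=(\mathsf J^B)^*V .$$

**Step 2: bounded memory gives regularity.** Suppose that $\mathfrak m_m\le C_1$.

Let $a_l$ be the sum of the sub-Gaussian norms of the four variables $u_j,z_j$ of step $l$. By (10), $u_j$ equals $g_j$ plus a combination of earlier variables, with coefficients $\pm\chi$. The variance of $g_j$ is bounded, by Step 1 and Proposition 4.1. Also $|z_j|\le C|u_j|$. Treat the four variables of step $l$ in order, and apply the Cauchy–Schwarz inequality to the earlier steps. This gives
$$a_l\le C+C(1+C_1)\Big(\eta\sum_{l'<l}a_{l'}^2\Big)^{1/2}. \tag{24}$$

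The same inequality holds when $a_l$ is the sum of $\|O_l\|_\infty/\sqrt\phi$ over $O=H,Z,B,D$. For $H_l$, use (19). For $B_l$, use (1) and (20). For $Z_l$ and $D_l$, use (10) and the bound $\|\tilde\Omega_j\|_\infty\le C\sqrt\phi$ from Proposition 4.1.

Square (24) and apply Gronwall's inequality. We obtain $M$, depending on $C_0$ and $C_1$, such that for $l\le m$:
$$u_{2l+1},u_{2l+2}\text{ have sub-Gaussian norm at most }M,\qquad\|\Theta_l\|_\infty\le M,$$
$$\|O_l\|_\infty\le M\sqrt\phi\quad\text{for }O=H,Z,E,B,D. \tag{25}$$

**Step 3: the memory at positive temperature.** Let $O$ belong to a step at most $m$, and let $O'_l$ belong to an earlier step $l$. Both a perturbation of $O'_l$ and the noise $\xi_l$ affect $O$ only through $W_{l+1}$. Put $N_l=\mathsf J_l^{O'^\dagger}\xi_l$. The operator $\mathsf J_l^{O'^\dagger}$ does not depend on $\xi_l$. So Proposition 4.2, (23) and Gaussian integration by parts in $\xi_l$ give
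$$\chi(O,O'_l)=-\frac1\phi\sqrt{\frac\eta{2\gamma}}\ \lim_d\frac d{Nn}\,\mathbb E\operatorname{Tr}O^TN_l .$$

For each of the four choices of $O'$, the $N_l$ are martingale differences, and hence orthogonal. By (22), $\frac d{Nn}\mathbb E\|N_l\|_F^2\le C$ for large $d$. Bessel's inequality yields
$$\frac1\eta\sum_l\chi(O,O_l')^2\le\frac{C}{\gamma\phi^2}\,\langle O,O\rangle .$$
Thus (20) alone implies $\mathfrak m_m\le C/(\phi\sqrt\gamma)$.

**Step 4: the memory at zero temperature.** Suppose that (25) holds at all steps before $m$. For $O$ at step $m$ and $l<m$, (23) gives
$$\frac{\partial O}{\partial O_l'}=-\frac\eta\phi\,\mathsf J_m^O\,\mathsf P,\qquad\mathsf P=\prod_{l<l'<m}\big(I-\eta\nabla^2\mathcal L(W_{l'})\big)\,\big(\mathsf J_l^{O'^\dagger}\big)^*,$$
with later steps on the left.

Expand the product. The terms with $p$ Hessians have total weight at most $T^p/p!$. Each is a sum of at most $C^{p+1}$ compositions of the following operations:

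- transposition, and entrywise multiplication by $\sigma'$ or $\sigma''$;
- matrix multiplication by $A,X,Z,E$ or their transposes;
- at most $p+1$ entrywise multiplications by $\sqrt d\,B$.

Apart from $\lambda I$, each term of a Hessian has a prefactor $1/\phi$ and two factors among $X,Z,E$. Each term of $\mathsf J^*$ has one such factor.

Use Schatten norms for these operators, normalized by $d^{-2}\mathbb E\operatorname{Tr}$. By (25), multiplication by $\sqrt d\,B$ has limiting norm at most $C(\psi\phi)^{1/e}M\sqrt e$ at exponent $e$. Apply Hölder's inequality with exponent $4(p+1)$ for these factors, and with exponents tending to infinity for the others. Place the remaining exponent on the identity of the weight space, whose dimension is at most $Cd^2$. We get
$$\limsup_d\big(d^{-2}\,\mathbb E\|\mathsf P\|^2_{\rm HS}\big)^{1/2}\le\phi^{3/4}\sum_{p\ge0}\frac{T^p}{p!}\big(C_M\sqrt{p+1}\big)^{p+1},$$
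and the series converges. With (22) and the Cauchy–Schwarz inequality, $|\chi(O,O_l')|\le C_M'\,\eta\,\phi^{-3/4}$. The same applies to $O$ at earlier steps, so
$$\mathfrak m_m\le 2C_M'\sqrt T\,\phi^{-3/4}. \tag{26}$$

**Step 5: the last layer.** Write $V=\nabla_A\mathcal L$. Since $AZ=E+Y$,
$$AV^T+VA^T=\frac2\phi\Big(E+\frac Y2\Big)\Big(E+\frac Y2\Big)^T-\frac{YY^T}{2\phi}+2\lambda AA^T\succeq-\frac{YY^T}{2\phi}. \tag{27}$$
Put $A_l^\circ=A_l-\eta V_l$, let $\xi_l^A$ be the second component of $\xi_l$, and set $S=\sqrt{2\gamma\eta}\sum_{l\le m}\xi_l^A(A_l^{\circ})^T$. Summing over the steps gives
$$A_{m+1}A_{m+1}^T\preceq A_0A_0^T+\frac{T\,YY^T}{2\phi}+\sum_{l\le m}\Big(\eta^2V_lV_l^T+2\gamma\eta\,\xi_l^A(\xi_l^A)^T\Big)+S+S^T .$$

Assume (20) and (25). Then $\|V_l\|_\infty\le M^2+\lambda C_0$. For small $\eta$, the terms $\eta^2V_lV_l^T$ therefore contribute at most $1$ in total, and $\|A_l^\circ\|_\infty<C_0+1$.

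By (8) we may replace $A_l^\circ$ by $\mathsf T_{C_0+1}A_l^\circ$ in $S$. For unit vectors $v,w$, the sum $v^TSw$ then has conditionally Gaussian increments of total variance at most $2\gamma T(C_0+1)^2/d$. A net argument gives $\|S\|_\infty\le C(C_0+1)$. Hence
$$\|A_{m+1}\|_\infty^2\le C'(1+C_0),$$
where $C'$ depends on neither $C_0$ nor $M$. Choose $C_0\ge\|A_0\|_\infty$ with $C'(1+C_0)\le C_0^2$. Then (20) extends to step $m+1$.

**Conclusion.** Fix $C_1$ as follows.

- In case (a), let $C_1$ be the bound from Step 3.
- In case (b), let $C_1=1$. Take the constants for the horizon $1$, and choose $T_0\le1$ so that (26) is at most $1$.
- In case (c), let $C_1=1$. Take the constants for $\phi\ge1$, and choose $\phi_0\ge1$ so that (26) is at most $1$.
- If the memory condition is assumed, let $C_1$ be a bound that it provides.

We prove (20) and $\mathfrak m_m\le C_1$ by induction, for small $\eta$. Both hold at $m=0$. If they hold at $m$, then Step 2 gives (25), and Step 5 gives (20) at $m+1$. Step 3, Step 4 or the assumption then gives $\mathfrak m_{m+1}\le C_1$. So the memory is bounded and (25) holds at every step up to $T/\eta$. ∎

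## Appendix D. From the scheme to the flow

Constants may now depend on $\phi$. Write $|M|=d^{-1/2}\|M\|_F$, and let $M\cdot M'$ be the corresponding inner product.

**Lemma D.1.** *The flow (2) exists for all times. With probability tending to one, $\|A(t)\|_{\rm op}+|\Theta(t)|\le C$ on $[0,T]$. The variables $I_d=\int_0^T|\nabla\mathcal L(W(t))|\,dt$ are tight.*

*Proof.* Condition on the data and the initial weights. For a unit vector $v$, (27) shows that $y=\|A^Tv\|^2$ has drift at most $\|Y\|_{\rm op}^2/(2\phi)+2\gamma N/d$. Its martingale part has quadratic variation $8\gamma y\,dt/d$. Thus $A$ cannot explode. While $A$ is bounded, the drift of $\Theta$ grows at most linearly, so $\Theta$ cannot explode either.

With probability tending to one, the data and initial weights have bounded operator norms. On this event, stop $y$ at a large level $\Lambda$. The exponential martingale inequality gives $\mathbb P(\sup_{t\le T}y\ge\Lambda)\le e^{-c\Lambda d}$. A union bound over a $\frac12$-net with $5^k$ points bounds $\|A\|_{\rm op}$. Gronwall's inequality then bounds $|\Theta|$.

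The Laplacian of the loss is
$$\frac k\phi\|Z\|_F^2+\frac1\phi\sum_{i,j}\|Xe_j\|^2\Big((A^TA)_{ii}\,(\sigma'_{ij})^2+\sigma''_{ij}\sqrt d\,B_{ij}\Big)+\lambda N(d+k).$$
It is $O(d^2)$ as long as the preceding bounds hold. Apply Itô's formula to $\mathcal L\ge0$, stopped when they fail. Since $\mathcal L(W(0))=O(d)$, the stopped integral of $|\nabla\mathcal L|^2$ has bounded expectation. ∎

**Lemma D.2.** *Let $W,W'$ be two sets of weights, with $\|A\|_{\rm op},\|A'\|_{\rm op},\|X\|_{\rm op}\le M$. Suppose that, in the norm $|\cdot|$:*

- *each of $\Theta',Z',E'$ is within $\varepsilon$ of a matrix of operator norm at most $M$;*
- *$B'$ is within $\varepsilon$ of a matrix whose entries are bounded by $\Lambda/\sqrt d$, where $\Lambda\ge1$.*

*Then, with $\Delta=W-W'$ and $C$ independent of $\Lambda$ and $\varepsilon$,*
$$|E-E'|+|A\Theta-A'\Theta'|\le C(|\Delta|+\varepsilon),$$
$$\big|\Delta\cdot(\nabla\mathcal L(W)-\nabla\mathcal L(W'))\big|\le C(\Lambda|\Delta|^2+\varepsilon^2).$$

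*Proof.* Put $\delta A=A-A'$ and $e=|\Delta|+\varepsilon$. We have $|Z-Z'|\le C|H-H'|\le C|\Delta|$. Since $\|\delta A\|_{\rm op}\le2M$, each of $\delta A\,\Theta'$, $\delta A\,Z'$, $\delta A^TE'$ and $\delta A\,Z$ has norm at most $Ce$. The identities
$$E-E'=A(Z-Z')+\delta A\,Z',\qquad B-B'=A^T(E-E')+\delta A^TE',$$
and the analogous one for $A\Theta$, prove the first claim and give $|B-B'|\le Ce$.

Next,
$$D-D'=\sigma'(\sqrt d\,H)\odot(B-B')+\big(\sigma'(\sqrt d\,H)-\sigma'(\sqrt d\,H')\big)\odot B' .$$
Use that $\sigma'$ is Lipschitz on the bounded part of $B'$, and that it is bounded on the remainder. This gives $|D-D'|\le C(\Lambda|\Delta|+\varepsilon)$, which handles the gradient in $\Theta$. For the gradient in $A$,
$$\delta A\cdot(EZ^T-E'Z'^T)=(\delta A\,Z)\cdot(E-E')+(Z-Z')\cdot(\delta A^TE'),$$
and the right side is $O(e^2)$. ∎

**Proof of Theorems 3.1 and 3.2.** By Proposition 4.3, it suffices to derive (i)–(iii) from the bounds stated there.

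*Stability.* Fix a small $\eta$ and set $W_m'=(\Theta_m,\mathsf T_{M+1}A_m)$. By (8) and tameness, replacing $W_m$ by $W'_m$ changes the weights, the matrices (1), the gradient and the errors by $o(1)$ in probability, with matrices measured in $|\cdot|$.

Consider the pair $(W(t),W_m')$. By (8), Lemma D.1, Proposition 4.1 and the sub-Gaussian bound on $u_{2m+2}$, it satisfies the hypotheses of Lemma D.2 with $\varepsilon^2=Ce^{-c\Lambda^2}$, after enlarging $M$. This holds for all $t\le T$ and $m\le T/\eta$ with probability tending to one. Choose $\Lambda=(c^{-1}\log(1/\eta))^{1/2}$, so that $\varepsilon^2=C\eta$.

For $m=\lfloor t/\eta\rfloor$, interpolate the scheme by
$$\bar W(t)=W_m-(t-m\eta)\nabla\mathcal L(W_m)+\sqrt{2\gamma}\,\big(\Upsilon(t)-\Upsilon(m\eta)\big).$$
With probability tending to one, $|\nabla\mathcal L(W_m)|\le C$ and $|\bar W(t)-W'_m|\le C\sqrt\eta$ for all $t\le T$. The noise cancels in $W-\bar W$. Hence Lemma D.2 gives, for almost every $t$,
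$$\frac12\frac{d}{dt}|W-\bar W|^2=-(W-\bar W)\cdot\big(\nabla\mathcal L(W)-\nabla\mathcal L(W_m)\big)$$
$$\le C\Lambda|W-\bar W|^2+C\Lambda\eta+C\sqrt\eta\,\big(1+|\nabla\mathcal L(W)|\big).$$
Since $e^{C\Lambda T}=\eta^{-o(1)}$, Gronwall's inequality yields, with probability tending to one,
$$\sup_{t\le T}\big|W(t)-W'_{\lfloor t/\eta\rfloor}\big|\le C\eta^{1/5}(1+I_d)^{1/2}. \tag{28}$$

*Observables.* By Lemma D.2, a bound of the form (28) also holds for the differences of $H$, $Z$, $E$ and $A\Theta$. It therefore holds for the finite-$d$ version of $\bar g$, and for the square roots of the other quantities in (5). By Mirsky's inequality, it holds in the bounded Lipschitz distance for the singular value distributions. It holds in that distance for the empirical law of the entries of $\sqrt d\,H$ as well.

For the test error, write the difference of the residuals on fresh samples as
$$A\big(\sigma[\Theta X_*]-\sigma[\Theta_mX_*]\big)+\delta A\,\sigma[\Theta_mX_*].$$
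By (17), $\|\sigma[\Theta_mX_*]\|_\infty\le C$. Take the $L^2$ norm over the fresh samples and use (8). This gives a bound of the form (28) for the difference of the square roots of the test errors.

*Passage to the limit.* For fixed $\eta$, each of these observables of the scheme has a deterministic limit by Proposition 4.1. For the singular value distributions this follows from convergence of moments, because the limits have bounded support. The scalar limits are bounded uniformly in $\eta$.

Compare two step sizes $\eta,\eta'$ with the same flow, on an event $\{I_d\le C\}$ of probability at least $1/2$. Their deterministic limits then differ by at most $C(\eta^{1/5}+\eta'^{1/5})$, uniformly in $t\le T$. They therefore converge as $\eta\to0$, at the rate stated in (i).

Using (28) again, with the tightness of $I_d$, the observables of the flow converge in probability to the same limits, uniformly on $[0,T]$. Formula (6) follows from Proposition 4.1 and the continuity of $\mu$ and $\nu^2$. The bounds on supports and tails in Proposition 4.3 are uniform in $\eta$, so they pass to weak limits. This proves (ii) and (iii). ∎
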